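# The Batch Complexity of Stable Bandit Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lu (2026) proved that worst-case regret times worst-case allocation variability is $\Omega(T^{3/2})$ for bandit algorithms that learn. They attained this frontier with an algorithm that updates after every pull. We determine how many updates are needed to stay on the frontier throughout the horizon. Regret $\tilde O(T^{1/2+\alpha})$ alone requires a number of batches $b(\alpha)$ that does not depend on the number of arms $K$. We show that the corresponding point of the frontier requires $b(\alpha)+\Theta(\log K)$ batches. With fewer, the lower bound of Chen and Lu improves by a power of $T$. The batch lengths must depend on the data, since a grid fixed in advance needs $\Theta(\log\log T)$ batches even with two arms. If only the final pull counts have to be stable, exactly one extra batch is needed, for every $K$.

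## 1 Introduction

A multi-armed bandit algorithm divides $T$ pulls among $K$ arms, and two runs on the same instance may divide them very differently. Chen and Lu (2026) measure this by *allocation variability*, the largest standard deviation of a pull count. They identify the Pareto frontier between worst-case regret and worst-case variability. Up to logarithmic factors, it consists of the points
$$\big(T^{1/2+\alpha},\ T^{1-\alpha}\big),\qquad 0<\alpha<\tfrac12. \tag{1}$$
Their algorithm `UCB-f` does not use the horizon, so it controls variability at every time $t\le T$. This matters to a creator or seller who depends on traffic as it arrives.

However, `UCB-f` revises its decision after each observation. Platforms and clinical trials usually commit to an allocation for a whole batch and revise it at a few checkpoints. The following example, which follows from our results, shows what stability costs in that setting.

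**Example 1.** Take $\alpha=1/4$, the point chosen by a platform that minimizes regret plus variability.

| Requirement | Batches needed |
|---|---|
| Regret $\tilde O(T^{3/4})$ | $2$ |
| Also variability $\tilde O(T^{3/4})$ at time $T$ | $3$ |
| Also at all times, with checkpoints fixed in advance | $\Theta(\log\log T)$ |
| Also at all times, with checkpoints chosen from the data | $\Theta(\log K)$ |

The second row is achieved by using the last batch to cancel earlier fluctuations, which does not help an agent who was exposed to them. Our main question is therefore:

*How many batches does an algorithm need in order to stay on the frontier (1) at all times?*

The answer grows logarithmically in the number of arms and does not grow with the horizon.

### 1.1 Contributions

**A stronger impossibility result.** Let $b(\alpha)$ be the number of batches needed for regret $\tilde O(T^{1/2+\alpha})$ alone. Any algorithm with this regret and fewer than about $b(\alpha)+\frac15\log_2K$ batches has a regret–variability product of at least $T^{3/2+\varepsilon}$, for some $\varepsilon>0$ (Theorem 1). The algorithm may randomize and may choose its checkpoints adaptively.

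**A matching construction.** The frontier is attained with $b(\alpha)+\lceil\log_2K\rceil+3$ batches (Theorem 2). The main ingredient is an explicit pair of maps, both close to the identity. Near every point, either the first is constant or the second is a strong contraction (Lemma 1).

**Implications.** We settle the same question for fixed grids and for terminal variability (Propositions 1 and 2). Adaptive checkpoints do not improve the minimax regret exponent, but they yield a polynomial gain once stability is required.

**A multi-parameter lower bounding technique.** Chen and Lu follow one expected pull count along a one-parameter family of instances. We need one instance that is hard at many time scales at once, although the algorithm can move both its decision boundaries and its checkpoints. We find it by computing the topological degree of mixtures of the allocation maps at different times (Lemma 3).

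### 1.2 Literature review

**Regret and allocation variability.** The closest works are Chen and Lu (2026) and Wang, Ye and Zhong (2026). The latter prove a finite-time version of the $T^{3/2}$ bound and attain the product $O(T^{3/2}\log K)$. Halder et al. (2026) stabilize mirror descent for the purpose of inference. All these algorithms are fully sequential. We know of no earlier bounds on this frontier under a batch constraint.

**Batched bandits.** With $B$ batches and fixed $K$, the minimax regret is $\tilde\Theta(T^{1/(2-2^{1-B})})$ (Perchet et al. 2016). Gao et al. (2019) show that this rate holds for fixed and adaptive grids alike. Our Lemma 4 is a version of the lower bound argument in these papers. Within a batch we use inverse-gap weights, which go back to Abe and Long (1999) and were used with few updates by Simchi-Levi and Xu (2022).

**Replicability.** Replicable algorithms also use rounding to make their output insensitive to noise (Impagliazzo et al. 2022, Esfandiari et al. 2023). They rely on a random seed shared between runs. Here internal randomness counts toward the variance, and our rounding is deterministic.

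**Geometric antecedents.** Averaging several maps into a simplex is a familiar way to prove colorful versions of the Knaster–Kuratowski–Mazurkiewicz and Sperner lemmas (Gale 1984, Meunier and Su 2019). Combining a degree with Hadamard's inequality is the standard proof of Besicovitch's volume inequality. Lemma 1 is inspired by the corrugations of Nash (1954) and Kuiper (1955), and by the width functions of Alberti, Csörnyei and Preiss (2005). We prove the versions we need.

### 1.3 Organization of the paper

Section 2 defines the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 draws consequences. Section 6 proves Theorem 1, and Section 7 lists open questions. The remaining proofs are in the appendix.

## 2 Preliminary

Fix $K\ge2$. Arm $i$ yields i.i.d. $1$-sub-Gaussian rewards with mean $\mu_i\in[-1,1]$, independently of the other arms. Its gap is $\Delta_i=\max_k\mu_k-\mu_i$. Write $A_t$ and $r_t$ for the arm and reward at time $t$, and $N_{i,t}$ for the number of pulls of arm $i$ up to time $t$. Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ rounds.

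Taking suprema over all instances $\nu$, define
$$\mathcal R_T=\sup_\nu\sum_i\Delta_i\,\mathbb E N_{i,T},\qquad \mathcal S_t=\sup_\nu\max_i\operatorname{sd}(N_{i,t}),\qquad \bar{\mathcal S}_T=\max_{t\le T}\mathcal S_t .$$
We call $\mathcal S_T$ the *terminal* variability and $\bar{\mathcal S}_T$ the *running* variability.

**Definition 1 (Batched algorithm).** A $B$-batch algorithm has checkpoints $0=t_0\le t_1\le\dots\le t_B=T$. At time $t_{k-1}$ it chooses $t_k$ and all actions in $(t_{k-1},t_k]$, using its seed and the data so far. Its grid is *fixed* if the checkpoints are deterministic.

In particular, for every $s<T$, the first checkpoint after $s$ and all actions up to that checkpoint are $\mathcal F_s$-measurable.

Fix $\alpha\in(0,\frac12)$ and put
$$\beta_k=(1+2\alpha)(1-2^{-k}),\qquad b=b(\alpha)=\min\{k:\beta_k\ge1\}.$$
Then $\beta_k=\frac12+\alpha+\frac12\beta_{k-1}$ and $b\ge2$. By the minimax rate quoted above, $b$ is the least number of batches that permits regret $\tilde O(T^{1/2+\alpha})$.

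**Definition 2 (Batch complexity).** $B_K(\alpha)$ is the least $B$ for which $B$-batch algorithms achieve both $\mathcal R_T=\tilde O(T^{1/2+\alpha})$ and $\bar{\mathcal S}_T=\tilde O(T^{1-\alpha})$.

### 2.1 Additional notation

Asymptotics are in $T$, with $K$ and $\alpha$ fixed. The constants $c,C>0$ and the powers of $\log T$ hidden by $\tilde O$ may depend on $K$ and $\alpha$. All norms, balls and Lipschitz constants refer to the supremum norm. The symbols $P_\mu$ and $\mathbb E_\mu$ refer to unit-variance Gaussian arms with mean vector $\mu$.

## 3 An Impossibility Theorem

**Theorem 1.** *Let $n=\lfloor\log_{16}(15K-14)\rfloor$ and $\varepsilon=(1-\beta_{b-1})/(32K)>0$. For all sufficiently large $T$, every algorithm with $B<b+\frac45n$ batches and $\mathcal R_T\le T^{1/2+\alpha+\varepsilon}$ satisfies*
$$\mathcal R_T\cdot\bar{\mathcal S}_T\ \ge\ T^{3/2+\varepsilon}.$$

The proof is in Section 6. It uses only Gaussian instances and assumes no symmetry of the algorithm.

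**On the role of checkpoints.** The allocation at time $\tau$ rests on the data available at the last checkpoint before $\tau$. If that checkpoint is much earlier than $\tau$, a close call is decided on too few samples. An adaptive algorithm can try to foresee its close calls and put checkpoints just before them.

**On the role of $K$.** The hard instance has nested near-ties at $n\approx\log_{16}K$ scales. Each finer scale involves $16$ times as many arms as the preceding one and becomes relevant at a later time. The algorithm must place a checkpoint at four fifths of these scales.

## 4 Achievability and Batch Complexity

**Theorem 2.** *Algorithm 1 below uses at most $b+\lceil\log_2K\rceil+3$ batches and achieves*
$$\mathcal R_T=\tilde O(T^{1/2+\alpha}),\qquad \bar{\mathcal S}_T=\tilde O(T^{1-\alpha}).$$

Since $15K-14\ge8K$, we have $n>(\log_2K-1)/4$. The two theorems therefore give the following.

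**Corollary 1.** *For all $K\ge2$ and $\alpha\in(0,\frac12)$,*
$$\tfrac15(\log_2K-1)\ <\ B_K(\alpha)-b(\alpha)\ \le\ \lceil\log_2K\rceil+3 .$$

The algorithm splits time into $O(\log\log T)$ periods and bases the allocation in each period on a rounded estimate of the gaps. A period needs no checkpoint if its rounding map is constant on the confidence region. The difficulty is that in dimension $K$, the boundaries of about $K$ rounding schemes can meet at a point. The next lemma lets us damp all later decisions whenever one rounding is in doubt.

**Lemma 1 (Round or contract).** *There is $C=C(K)\ge1$ with the following property. For all $M\ge1$ and $\theta>0$ there are maps $Q,\Psi:\mathbb R^K\to\mathbb R^K$ such that:*

1. *$Q$ and $\Psi$ move every point by at most $\theta$;*
2. *$\Psi$ is $C$-Lipschitz and $Q$ is $CM^K$-Lipschitz;*
3. *on each ball of radius $\theta/(CM^K)$, either $Q$ is constant or $\Psi$ is $(C/M)$-Lipschitz.*

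**Allocation rule.** For $\delta>0$ define the vector $z^\delta$ by $z^\delta_i=\sqrt{1+\Delta_i/\delta}$. Let $\hat z^\delta$ be the same expression computed from the sample means at the latest checkpoint. For $v\in\mathbb R^K$, let $\omega(v)$ be the probability vector with $\omega_i(v)\propto\max(v_i,\frac12)^{-2}$.

To *play $v$* for $m$ rounds is to pull, in the $s$-th of these rounds, an arm whose count in these rounds lags furthest behind $s\,\omega_i(v)$. After each pull the lags sum to zero and exceed $-1$. Hence every count stays within $K$ of $s\,\omega_i(v)$.

**Parameters.** Put $\ell=\log T$, $e_k=\min(\beta_k,1-2\alpha)$ and $\delta_k=\ell\,T^{-e_{k-1}/2}$. The definition of $b$ gives $\beta_{b-2}<1-2\alpha\le\beta_{b-1}$. Thus $\delta_b=\ell\,T^{\alpha-1/2}$, and we abbreviate $z=z^{\delta_b}$ and $\hat z=\hat z^{\delta_b}$.

After a warm-up come periods $j=0,1,\dots,J$ of lengths $\lceil\kappa_jT\rceil$, where $\kappa_j=T^{-\alpha2^{-j}}$. The last period is cut off at $T$. Since $\kappa_j\ge\frac12$ once $2^j\ge\alpha\log_2T$, we have $J\le\log_2\log T+O(1)$.

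For $j\ge1$, take $Q_j,\Psi_j$ from Lemma 1 with $M_j=\kappa_j^{-1/(2K)}$ and $\theta=1/(4J)$. Define
$$V_j=Q_j\circ\Psi_{j-1}\circ\dots\circ\Psi_1 .$$
For $j\ge0$ let $\zeta_j(v)_i=\sqrt{1-\kappa_j+\kappa_jv_i^2}$. Finally, put $H=\lceil\log_2K\rceil+1$.

**Algorithm 1.**

1. In batch $k=1,\dots,b-1$, play $\hat z^{\delta_k}$ for $\lceil T^{e_k}\rceil$ rounds. In batch $1$, use the all-ones vector as the estimate.
2. In batch $b$, which is period $0$, play $\zeta_0(\hat z)$.
3. Let $U$ be the closed ball of radius $\kappa_0^{1/2}$ around the updated $\hat z$. Let $j_*$ be the first $j\in\{1,\dots,J\}$ for which $V_j$ is not constant on $U$.
4. Place checkpoints at the starts of those periods $j_*,\dots,j_*+H$ that exist. If there is no $j_*$, place none.
5. In each period $j\ge1$, play $\zeta_j(V_j(\hat z))$.

The number of batches is at most $b+(H+1)+1$, as Theorem 2 asserts. Lemma 1 is proved in Appendix B, and the performance bounds in Appendix C.

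## 5 Implications

**Implications for scheduling updates.** No bounded number of prescheduled updates can replace the adaptive ones, even when $K=2$.

**Proposition 1.** *For an absolute constant $c>0$, every algorithm with a fixed grid of $B$ batches and $\mathcal R_T<T/8$ satisfies*
$$\mathcal R_T\,\bar{\mathcal S}_T\ \ge\ c\,T^{3/2}\Big(\frac{T}{8\mathcal R_T}\Big)^{4^{-B}}.$$
*On fixed grids, $\Theta(\log\log T)$ batches are necessary and sufficient for the two bounds in Definition 2.*

**Implications for experiments.** An experimenter may care only about the final sample sizes. In that case the number of arms plays no role.

**Proposition 2.** *For every $K\ge2$, the least number of batches that permits $\mathcal R_T=\tilde O(T^{1/2+\alpha})$ and $\mathcal S_T=\tilde O(T^{1-\alpha})$ is $b+1$. This holds for both fixed and adaptive grids.*

**Implications for platform objectives.** Consider the running version $\mathcal R_T+\bar{\mathcal S}_T^{\,\rho}$ of the mean-risk loss of Chen and Lu, with $\rho\in(\frac12,2)$. Its optimal order $T^{3\rho/(2+2\rho)}$ corresponds to $\alpha=(2\rho-1)/(2+2\rho)$. Theorem 2 attains this order up to logarithmic factors. With fewer than $b+\frac45n$ batches, Theorem 1 forces $\mathcal R_T\ge T^{1/2+\alpha+\varepsilon/2}$ or $\bar{\mathcal S}_T\ge T^{1-\alpha+\varepsilon/2}$, so the loss is polynomially larger.

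## 6 Proof of Theorem 1

The first ingredient is the Cramér–Rao inequality for bandit data. It is a differential form of the sensitivity argument of Chen and Lu.

**Lemma 2.** *If $Y$ is a bounded $\mathcal F_s$-measurable statistic, then $\mu\mapsto\mathbb E_\mu Y$ is continuously differentiable. Its derivative in any direction of norm at most $1$ is at most $\sqrt{s\,\mathbb E_\mu Y^2}$ in absolute value.*

The second ingredient is the central inequality. It finds one instance that constrains all time scales together.

**Lemma 3.** *Let $q_1,\dots,q_n$ be positive integers with sum $d\le K-1$. Let $0\le\tau_0<\dots<\tau_n\le T$ be integers, and let $p\in(0,1]$. Let $E_j$ be the event that no checkpoint lies in the open interval $(\tau_{j-1},\tau_j)$. For $1\le j\le n$ define*
$$w_j=\frac{4(d+1)\mathcal R_T}{p\,\tau_j},\qquad I_j(\mu)=\begin{cases}\tau_{j-1}&\text{if }P_\mu(E_j)\ge p,\\ \tau_j&\text{otherwise,}\end{cases}$$
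*and put $S=\max_{1\le j\le n}\mathcal S_{\tau_j}$. If $w_1<1$, then some $\mu$ with $\|\mu\|\le w_1$ satisfies*
$$\prod_{j=1}^n\tau_j^{2q_j}\ \le\ (C\,\mathcal R_T\,S)^d\prod_{j=1}^nI_j(\mu)^{q_j/2}, \tag{2}$$
*where $C$ depends only on $d$ and $p$.*

*Proof.* For $x\in D=[-1,1]^d$, give arms $1,\dots,d$ the means $x_1,\dots,x_d$. Give all other arms mean $0$ and treat them as a single arm $0$. Its count is the elapsed time minus the other $d$ counts, so at time $\tau_j$ it has standard deviation at most $dS$. Let
$$Z^j=(N_{0,\tau_j},\dots,N_{d,\tau_j})/\tau_j,$$
a random point of the probability simplex $\Sigma\subset\mathbb R^{d+1}$.

*Step 1: an allocation map for each time.* Put $p_j(x)=P_x(E_j)$ and
$$g^j(x)=\frac{\mathbb E_x[Z^j\mathbf 1_{E_j}]}{\max(p_j(x),p)}+\Big(1-\frac{p_j(x)}p\Big)_+\mathbb E_xZ^j .$$
This is a Lipschitz map from $D$ to $\Sigma$.

Fix $x^\circ\in D$ and let $\bar Z=\mathbb E_{x^\circ}Z^j$. Then
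$$g^j-\bar Z=\frac{F}{\max(p_j,p)}+\Big(1-\frac{p_j}p\Big)_+F',$$
where $F(x)=\mathbb E_x[(Z^j-\bar Z)\mathbf 1_{E_j}]$ and $F'(x)=\mathbb E_x[Z^j-\bar Z]$.

Both $\mathbf 1_{E_j}$ and $Z^j\mathbf 1_{E_j}$ are $\mathcal F_{\tau_{j-1}}$-measurable. At $x^\circ$, Lemma 2 therefore gives
$$\|\partial_kF\|\le\frac{dS\sqrt{\tau_{j-1}}}{\tau_j},\qquad |\partial_kp_j|\le\sqrt{\tau_{j-1}},\qquad \|\partial_kF'\|\le\frac{dS\sqrt{\tau_j}}{\tau_j}.$$
Also $\|F(x^\circ)\|\le dS/\tau_j$ and $F'(x^\circ)=0$. If $p_j(x^\circ)\ge p$, both factors of the second term vanish at $x^\circ$, so that term contributes nothing to first order. In either case, the pointwise Lipschitz constant of $g^j$ at $x^\circ$ is at most $CS\sqrt{I_j(x^\circ)}/\tau_j$.

Since $\Delta_i\,\mathbb E_xN_{i,\tau_j}\le\mathcal R_T$, we have $\Delta_i\,g_i^j\le2\mathcal R_T/(p\tau_j)$. Hence $g^j_i\le\frac1{2(d+1)}$ whenever $\Delta_i\ge w_j$. Define $\pi^j:D\to\Sigma$ by
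$$\pi^j_i\propto\Big(g^j_i-\frac1{2(d+1)}\Big)_+ .$$
The normalizing sum is at least $\frac12$. So $\pi^j$ is Lipschitz, and
$$\|\partial_k\pi^j(x)\|\le \frac{CS\sqrt{I_j(x)}}{\tau_j}\ \text{ a.e.},\qquad \pi^j_i(x)=0\ \text{ whenever }\Delta_i(x)\ge w_j. \tag{3}$$

*Step 2: every mixture has degree one.* When taking determinants and volumes we drop coordinate $0$. This identifies $\Sigma$ with a subset of $\mathbb R^d$ of volume $1/d!$.

Let $\pi^*(x)$ be the Euclidean projection of $(0,x_1,\dots,x_d)$ onto $\Sigma$. It gives zero mass to every arm whose gap is at least $1$. An interior point $y$ of $\Sigma$ has the unique preimage $x_i=y_i-y_0$, which lies in the interior of $D$. Near that preimage, $\pi^*$ is affine with determinant $1/(d+1)$. Thus $\pi^*$ has Brouwer degree $1$ at $y$.

At each $x\in\partial D$ some arm has gap at least $1$. That arm receives zero mass from $\pi^*$ and, by (3), from every $\pi^j$. So every convex combination of these maps sends $\partial D$ into $\partial\Sigma$. By homotopy invariance, it has degree $1$ at each interior point of $\Sigma$. Its degree outside $\Sigma$ is $0$.

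For a Lipschitz map $\pi:D\to\mathbb R^d$ one has $\int_D\det\nabla\pi\,dx=\int_{\mathbb R^d}\deg(\pi,D,y)\,dy$ (see Fonseca and Gangbo 1995). By homogeneity, for all $\lambda_1,\dots,\lambda_n\ge0$,
$$\int_D\det\Big(\sum_j\lambda_j\nabla\pi^j\Big)dx=\frac{(\lambda_1+\dots+\lambda_n)^d}{d!}.$$

Expand the determinant by columns and compare the coefficients of $\prod_j\lambda_j^{q_j}$. On the right the coefficient is $1/\prod_jq_j!$. On the left it is a sum of $d!/\prod_jq_j!$ integrals. Hence some $\sigma:[d]\to[n]$, taking each value $j$ exactly $q_j$ times, satisfies
$$\int_D\det\big(\partial_1\pi^{\sigma(1)},\dots,\partial_d\pi^{\sigma(d)}\big)\,dx\ \ge\ \frac1{d!}. \tag{4}$$

*Step 3: the integrand has small support.* Suppose the determinant in (4) is nonzero at $x$, and fix $j$. View the columns with $\sigma(k)\ge j$ as vectors in $\mathbb R^{d+1}$. They are linearly independent and each has coordinate sum zero. By (3), they are supported on $\{i:\Delta_i(x)\le w_j\}$. This set therefore has at least $1+q_j+\dots+q_n$ elements.

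Order the $d+1$ arms by gap. After the best arm, the next $q_n$ gaps are at most $w_n$, the next $q_{n-1}$ are at most $w_{n-1}$, and so on. In particular $\|x\|\le w_1$. For each ordering, the map from $x$ to these $d$ gaps is linear with determinant $\pm1$. So the integrand vanishes outside a set of volume at most $(d+1)!\prod_jw_j^{q_j}$.

By (4), the determinant is at least $c\prod_jw_j^{-q_j}$ on a subset of positive measure. By (3) and Hadamard's inequality, it is almost everywhere at most $\prod_j\big(CS\sqrt{I_j(x)}/\tau_j\big)^{q_j}$. Comparing the two bounds gives (2). ∎

The last ingredient says that the regret constraint uses up the first $b-1$ checkpoints early. Put
$$\gamma=\tfrac12(1-\beta_{b-1}),\qquad R=T^{1/2+\alpha+\varepsilon},$$
so that $\varepsilon=\gamma/(16K)$. Since $\frac12+\alpha\le\beta_{b-1}=1-2\gamma$, we have $R=o(T^{1-\gamma})$.

**Lemma 4.** *Fix $A>0$. For all sufficiently large $T$, every algorithm with $B\ge b$ and $\mathcal R_T\le R$ satisfies*
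$$P_\mu\big(t_{b-1}\le\lfloor T^{1-\gamma}\rfloor\big)\ge\tfrac12\qquad\text{whenever }\|\mu\|\le AR/T^{1-\gamma}.$$

Lemmas 2 and 4 are proved in Appendix A.

*Proof of Theorem 1.* Adding empty batches if necessary, write $B=b+k$ with $k\ge0$ and $5k\le4n-1$. Apply Lemma 3 with
$$q_j=16^{j-1},\qquad \tau_j=\big\lfloor T^{1-\gamma16^{-j}}\big\rfloor,\qquad p=2^{-n-1}.$$
Here $d=(16^n-1)/15\le K-1$ and $w_1=O(R/T^{1-\gamma})=o(1)$. Let $\mu$ be the instance that the lemma provides.

By Lemma 4, $t_{b-1}\le\tau_0$ with $P_\mu$-probability at least $\frac12$. On that event, only the $k$ checkpoints $t_b,\dots,t_{B-1}$ can lie in $(\tau_0,T)$. So at least $n-k$ of the events $E_j$ occur.

There are at most $2^n$ sets of indices, so some set of $n-k$ events occurs jointly with probability at least $p$. Thus $I_j(\mu)=\tau_{j-1}$ for at least $n-k$ values of $j$.

Now $\tau_j^{3q_j/2}$ has order $T^{3q_j/2-3\gamma/32}$, and $(\tau_j/\tau_{j-1})^{q_j/2}$ has order $T^{15\gamma/32}$. Hence (2) gives
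$$(C\,\mathcal R_T\bar{\mathcal S}_T)^d\ \ge\ T^{3d/2+\gamma(15(n-k)-3n)/32}\ \ge\ T^{3d/2+3\gamma/32}.$$
Since $3\gamma/(32d)>\varepsilon$, the theorem follows. ∎

## 7 Concluding Remarks

Keeping an allocation optimally stable over time costs $\Theta(\log K)$ batches beyond those needed for regret. Three questions remain.

- The coefficient of $\log_2K$ in Corollary 1 lies between $\frac15$ and $1$. We do not know its value.
- Below the threshold $B_K(\alpha)$, the exact exponent of $\mathcal R_T\bar{\mathcal S}_T$ is open.
- Our results fix $K$ as $T$ grows, and the power of $\log T$ in Theorem 2 depends on $K$. Bounds uniform in $K$ would be needed to make the construction practical.

## Appendix

### A Proofs of Lemmas 2 and 4

*Proof of Lemma 2.* On $\mathcal F_s$, the density of $P_\mu$ with respect to $P_0$ is $\exp\sum_{t\le s}(\mu_{A_t}r_t-\mu_{A_t}^2/2)$. Differentiating under the integral in direction $h$ gives
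$$\mathbb E_\mu\Big[Y\sum_{t\le s}h_{A_t}(r_t-\mu_{A_t})\Big].$$
The sum is a martingale with second moment at most $s$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Lemma 4.* Let $G_0=1$ and $G_k=\lceil256\,b^2R\sqrt{G_{k-1}}\rceil$. This sequence is nondecreasing, and
$$G_{b-1}=O(R^{2-2^{2-b}})=O(T^{\beta_{b-1}+2\varepsilon})=o(T^{1-\gamma}).$$

Fix $1\le k\le b-1$. Let $E=\{t_{k-1}\le G_{k-1},\ t_k>G_k\}$ and $u=P_0(E)$. The variables $Y_i=(1-N_{i,G_k}/G_k)\mathbf 1_E$ lie in $[0,1]$ and are $\mathcal F_{G_{k-1}}$-measurable. Since $Y_1+Y_2\ge\mathbf 1_E$, some $i$ has $\mathbb E_0Y_i\ge u/2$.

Raise the mean of arm $i$ to $u/(4\sqrt{G_{k-1}})$. By Lemma 2, the expectation of $Y_i$ remains at least $u/4$. The regret on this instance is therefore at least $u^2G_k/(16\sqrt{G_{k-1}})$. As it is at most $R$, we get $u\le1/(4b)$.

By a union bound, the event $\{t_k\le G_k\text{ for all }k\le b-1\}$ has $P_0$-probability at least $\frac34$. This event belongs to $\mathcal F_{G_{b-2}}$. By Lemma 2, passing from $P_0$ to $P_\mu$ changes its probability by at most
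$$\|\mu\|\sqrt{G_{b-2}}\le AG_{b-1}/T^{1-\gamma}=o(1).\qquad∎$$

### B Proof of Lemma 1

*Step 1: a planar construction.* Define three continuous piecewise linear functions on $\mathbb R$.

- $a(u)$ equals $m$ on $[m-\frac38,m+\frac38]$ for each integer $m$, and is linear in between.
- $h(u)$ is the distance from $u$ to $2\mathbb Z$.
- $\chi(y)$ has period $1$, equals $1$ on $[-\frac3{16},\frac3{16}]$, equals $-1$ on $[\frac5{16},\frac{11}{16}]$, and is linear in between.

Put
$$\varphi(u,y)=a(u)+\chi(y)\,h(a(u)),\qquad \xi(u,y)=a\Big(y+\tfrac12h\big(a(u-\tfrac12)\big)\Big).$$
Both functions are Lipschitz with an absolute constant. They satisfy $|\varphi(u,y)-u|\le2$ and $|\xi(u,y)-y|\le1$.

We claim that *on every square $I\times I'$ of side $\frac1{16}$, either $\xi$ is constant or $\varphi$ does not depend on $u$.*

If $a$ is constant on $I$, the second alternative holds. Otherwise $I\subset[m+\frac5{16},m+\frac{11}{16}]$ for some integer $m$. On the square we then have $a(u)\in[m,m+1]$ and $\xi=a(y+h(m)/2)$.

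If $\xi$ is not constant, then $I'+h(m)/2\subset[\frac5{16},\frac{11}{16}]+\mathbb Z$. There are two cases.

- For even $m$, $\chi=-1$ on $I'$, and $\varphi=a(u)-h(a(u))=m$.
- For odd $m$, $\chi=1$ on $I'$, and $\varphi=a(u)+h(a(u))=m+1$.

This proves the claim.

*Step 2: contracting one coordinate.* Fix $k\in[K]$. For $x\in\mathbb R^K$ and $l=1,\dots,K$ define
$$u_0=Mx_k,\qquad u_l=\varphi(u_{l-1},x_l),\qquad P^k_l(x)=\xi(u_{l-1},x_l),\qquad \psi^k(x)=u_K/M .$$
Then $\|P^k(x)-x\|\le1$ and $|\psi^k(x)-x_k|\le2K$. For some $C_0=C_0(K)\ge1$, all the $u_l$ and the map $P^k$ are $C_0M$-Lipschitz. In particular $\psi^k$ is $C_0$-Lipschitz.

Let $r=1/(32C_0M)$. As $x$ ranges over a ball of radius $r$, each pair $(u_{l-1},x_l)$ stays in a square of side $\frac1{16}$. If $\xi$ is constant on all $K$ squares, then $P^k$ is constant on the ball.

Otherwise, by Step 1, some $u_l$ depends only on $x_l$ on the ball, with an absolute Lipschitz constant. The recursion then makes $u_K$ $C$-Lipschitz there, with $C$ independent of $M$. So on every ball of radius $r$, either $P^k$ is constant or $\psi^k$ is $(C/M)$-Lipschitz.

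*Step 3: contracting all coordinates.* Put $s_k=\frac\theta{2K}(r/4)^{k-1}$. Rescale by $\tilde P^k(x)=s_kP^k(x/s_k)$ and $\tilde\psi^k(x)=s_k\psi^k(x/s_k)$, which preserves Lipschitz constants. Define
$$Q=\tilde P^1\circ\dots\circ\tilde P^K,\qquad \Psi=(\tilde\psi^1,\dots,\tilde\psi^K).$$
The map $Q$ moves points by at most $\sum_ks_k\le\theta$, and $\Psi$ by at most $2Ks_1=\theta$. Their Lipschitz constants are at most $(C_0M)^K$ and $C_0$. This gives properties 1 and 2.

For property 3, fix $x$ and let $W$ be the ball around $x$ of radius $rs_K/2\ge\theta/(CM^K)$. If every $\tilde\psi^k$ is $(C/M)$-Lipschitz on the ball of radius $rs_k$ around $x$, then $\Psi$ is $(C/M)$-Lipschitz on $W$.

Otherwise some $\tilde P^k$ is constant on the ball of radius $rs_k$ around $x$. The maps applied before it move points by at most $\sum_{l>k}s_l\le rs_k/2$ in total, so they send $W$ into that ball. Hence $Q$ is constant on $W$. ∎

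### C Proof of Theorem 2

Let $\mathcal G$ be the event that, for every arm $i$ and every $s\le T$, the mean of the first $s$ rewards of arm $i$ is within $\sqrt{8\ell/s}$ of $\mu_i$. Then $P(\mathcal G^c)\le2KT^{-3}$. The complement thus contributes $O(1)$ to the regret and to the mean squared deviations below. We work on $\mathcal G$ and take $T$ large.

**Lemma 5.** *Let $\delta>0$, and let $W$ be the ball of radius $\frac12$ around $z^\delta$.*

*(a) On $W$, the map $\omega$ is $C$-Lipschitz and $c\le\omega_i(v)(z_i^\delta)^2\le C$. Playing $v\in W$ for $m$ rounds costs regret at most $C(\delta m+1)$.*

*(b) Suppose some $v\in W$ has been played for $m\ge\ell^2$ rounds before the latest checkpoint. Let $\delta'\le\delta$, and suppose $\eta:=\ell/(4\delta'\sqrt m)\le\frac14$. Then $\|\hat z^{\delta'}-z^{\delta'}\|\le\eta$.*

*Proof.* (a) We have $\min_iz_i^\delta=1$. So $v_i\in[\frac12z_i^\delta,\frac32z_i^\delta]$ and $\sum_iv_i^{-2}\in[\frac49,4K]$, which gives the claims about $\omega$. The regret bound follows from $\Delta_i\le\delta(z_i^\delta)^2$.

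(b) Write $y=z^{\delta'}$ and $\hat y=\hat z^{\delta'}$. Since $y_i\ge z_i^\delta$, arm $i$ has been pulled at least $cm/y_i^2-K$ times. The term $K$ is negligible because
$$m/y_i^2\ge\min(m,m\delta')/3\ge\ell^2/3 .$$
On $\mathcal G$ the sample means therefore satisfy $|\hat\mu_i-\mu_i|\le Cy_i\sqrt{\ell/m}\le\delta'\eta y_i$.

An optimal arm has $y_i=1$. Also $y_i^2-1\ge\eta(y_i-1)$ for every $i$. Hence
$$-\eta\ \le\ \frac{\max_i\hat\mu_i-\max_i\mu_i}{\delta'}\ \le\ \max_i\big(\eta y_i-(y_i^2-1)\big)\ \le\ \eta .$$
It follows that $|\hat y_i^2-y_i^2|\le\eta(1+y_i)\le\eta(\hat y_i+y_i)$. ∎

**Warm-up.** The all-ones vector is within $\frac14$ of $z^{\delta_1}$, because $\delta_1=\ell$. By induction with Lemma 5(b), after batch $k\le b-1$ we have $\|\hat z^{\delta_{k+1}}-z^{\delta_{k+1}}\|\le\frac14$. The regret of batch $k$ is
$$O(\ell\,T^{\beta_k-\beta_{k-1}/2})=O(\ell\,T^{1/2+\alpha}).$$
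The warm-up and period $0$ together last $O(T^{1-\alpha})$ rounds.

**Regret.** The map $\zeta_j$ is $\sqrt{\kappa_j}$-Lipschitz, and $\zeta_j(z)=z^{\delta_b/\kappa_j}$. Each $V_j$ moves points by at most $\frac14$. So as long as $\|\hat z-z\|\le\frac14$, the vector played in period $j$ is within $\frac12$ of $z^{\delta_b/\kappa_j}$.

By Lemma 5(b), a checkpoint at the start of period $j\ge1$ then yields
$$\|\hat z-z\|\ \le\ \frac{\ell}{4\delta_b\sqrt{\kappa_{j-1}T}}\ =\ \frac{\kappa_0}{4\kappa_j}\ \le\ \frac{\kappa_0^{1/2}}4 . \tag{5}$$
Thus $\|\hat z-z\|\le\frac14$ holds throughout. By Lemma 5(a), each period costs $O(\delta_bT)$. The total regret is $O(J\ell\,T^{1/2+\alpha})$.

**Allocation variability.** Compare the algorithm with the fractional schedule that uses the proportions $\omega(\zeta_j(V_j(z)))$ in each period $j\ge1$, and uniform proportions before period $1$. This schedule is deterministic. In particular, it does not depend on $j_*$.

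By Lemma 5(a), over any initial part of period $j\ge1$ the counts of the two schedules differ by at most
$$K+CT\kappa_j^{3/2}\,\|V_j(\hat z)-V_j(z)\| .$$
We will show that
$$\|V_j(\hat z)-V_j(z)\|\le C^J\kappa_0\,\kappa_j^{-3/2}\qquad(1\le j\le J). \tag{6}$$
Recall that $C^J$ is polylogarithmic in $T$ and $\kappa_0T=T^{1-\alpha}$. Summing over the periods, (6) shows that on $\mathcal G$ every $N_{i,t}$ is within $\tilde O(T^{1-\alpha})$ of a deterministic number. This gives $\bar{\mathcal S}_T=\tilde O(T^{1-\alpha})$.

To prove (6), note first that by (5), $U$ contains $z$ and every estimate used from period $1$ on. The map $Q_j$ is $C\kappa_j^{-1/2}$-Lipschitz, so $V_j$ is $C^J\kappa_j^{-1/2}$-Lipschitz. There are three cases.

*Case 1: $j<j_*$, or $j_*$ does not exist.* Then $V_j$ is constant on $U$, and the left side of (6) is zero.

*Case 2: $j_*\le j\le j_*+H$.* Period $j$ starts with a checkpoint, so (5) gives (6).

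*Case 3: $j>j_*+H$.* The set $U'=\Psi_{j_*-1}\circ\dots\circ\Psi_1(U)$ lies in a ball of radius $C^J\kappa_0^{1/2}$. The radius in Lemma 1(3) at level $j_*$ is
$$\frac{\kappa_{j_*}^{1/2}}{4JC}\ge\frac{\kappa_0^{1/4}}{4JC},$$
which is larger for large $T$.

By the definition of $j_*$, the map $Q_{j_*}$ is not constant on $U'$. Hence $\Psi_{j_*}$ is $(C/M_{j_*})$-Lipschitz on $U'$. It follows that $V_j$ is $(C^J\kappa_j^{-1/2}/M_{j_*})$-Lipschitz on $U$.

The estimate in use dates from the start of period $j_*+H$. Since $2^H\ge2K$, (5) gives
$$\|\hat z-z\|\le\frac{\kappa_0}{\kappa_{j_*+H}}=\kappa_0\,\kappa_{j_*}^{-2^{-H}}\le\kappa_0M_{j_*}.$$
Multiplying the two bounds gives (6). ∎

### D Proofs for Section 5

*Proof of Proposition 1.* Discard empty batches. For each $k$ with $t_k>8\mathcal R_T$, apply Lemma 3 with $n=q_1=p=1$, $\tau_0=t_{k-1}$ and $\tau_1=t_k$. With $L=C\mathcal R_T\bar{\mathcal S}_T/T^{3/2}$ and $C$ absolute, this gives
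$$(t_k/T)^4\le L^2\,(t_{k-1}/T).$$
The case $k=B$ shows that $L>1$.

Iterate backward from $t_B=T$ to the first $i$ with $t_{B-i}\le8\mathcal R_T$. We obtain
$$\frac{8\mathcal R_T}{T}\ \ge\ \frac{t_{B-i}}T\ \ge\ L^{-2(4^i-1)/3}\ \ge\ L^{-4^B},$$
which is the stated inequality. The bounds in Definition 2 make $L$ polylogarithmic, so they require $4^B\ge c\log T/\log\log T$.

For sufficiency, run Algorithm 1 with a checkpoint at the start of every period. This is a fixed grid with $b+J=O(\log\log T)$ batches. Case 2 of Appendix C then applies to every period. ∎

*Proof of Proposition 2.* Suppose $B\le b$ and $\mathcal R_T=\tilde O(T^{1/2+\alpha})$. Pad the algorithm to $B=b$. Apply Lemma 3 with $n=q_1=1$, $p=\frac12$, $\tau_0=\lfloor T^{1-\gamma}\rfloor$ and $\tau_1=T$. By Lemma 4, the resulting instance has $I_1=\tau_0$. Hence $\mathcal R_T\mathcal S_T\ge cT^{3/2+\gamma/2}$, and $b$ batches do not suffice.

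For sufficiency, run the $b-1$ warm-up batches and call the resulting estimate $v=\hat z$. In batch $b$, play $v$ for $m=\lfloor c_0T\rfloor$ rounds, where $c_0>0$ is a small constant. On $\mathcal G$, Lemma 5(b) shows that the new estimate $v'$ satisfies $\|v'-z\|=O(T^{-\alpha})$.

Spend the remaining $m'$ rounds in one batch with the proportions
$$\frac{(m+m')\,\omega(v')-m\,\omega(v)}{m'} .$$
On $\mathcal G$, Lemma 5(a) gives $\omega(v)\le C\omega(v')$ coordinatewise. For small $c_0$ these proportions are therefore nonnegative and at most $2\omega(v')$. Off $\mathcal G$, play arbitrarily if they are infeasible.

The regret is $O(\ell\,T^{1/2+\alpha})$. On $\mathcal G$, the final counts equal $(m+m')\,\omega(z)+O(T^{1-\alpha})$, so $\mathcal S_T=O(T^{1-\alpha})$. The grid is fixed and has $b+1$ batches. ∎
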